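# Analysis of Convex Losses for Positive-Unlabeled and Noisy Data with Unknown Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from positive and unlabeled data, or from labels flipped at class-dependent rates, appears to force a choice. Convex losses must be tuned to the class prior or the noise rates, while accurate losses that need no tuning are non-convex. In this paper, we determine exactly when this choice is forced. For classes separated by a margin $\gamma$, a single pair of convex losses can serve a whole set of possible noise rates, to any prescribed accuracy and for any prescribed $\gamma$, *if and only if that set is totally ordered*. In particular, convex losses and a linear model solve positive-unlabeled classification with no knowledge of the class prior. Likewise, for every margin, one convex potential tolerates all symmetric noise rates bounded away from $1/2$. If the set contains two incomparable members, then every convex loss fails, and it still fails in every enlargement of the linear model of dimension up to $\exp(\widetilde\Omega(\gamma^{-1/2}))$. This exponent is optimal. Finally, we give generalization error bounds for a convex program that knows neither the class prior nor the margin.

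## 1 Introduction

In *learning from positive and unlabeled data* (PU classification), one sample comes from the positive class and another from a mixture of both classes. Du Plessis, Niu and Sugiyama [1] showed that cost-sensitive learning with the hinge loss can select a wrong boundary even for separable classes, whereas the ramp loss does not. They concluded that non-convexity is essential. They later found a convex formulation with a different loss for each sample [2], but it depends on the class prior.

The situation for label noise is similar. Convex losses can be tuned to known noise rates [3, 4, 5], and symmetric non-convex losses need no tuning [6]. Long and Servedio [7] showed that every convex potential is defeated by symmetric noise on some separable problem. The linear loss is unaffected by such noise [8], but it can be inaccurate even on clean data [9]. Methods that are accurate for unknown rates typically search over the rates [10] or optimize the zero-one loss [11].

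This leaves a basic question: *when the rates are unknown, is a non-convex loss really necessary?* We give a complete answer for losses applied to a real-valued score. Our contributions are as follows:

- If the possible pairs of noise rates are totally ordered, one explicit pair of convex losses handles all of them with a linear model. This covers PU classification with an arbitrary unknown class prior, and symmetric noise at an unknown rate. The error is bounded by the hinge risk on *clean* data, so separability is not required.

- If two possible pairs are incomparable, every pair of convex losses can rank almost all negative examples at least as high as almost all positive ones. This remains true in every enlargement of the linear model of dimension up to $\exp(\widetilde\Omega(\gamma^{-1/2}))$, and the exponent is optimal. Earlier obstructions concern the linear model [1, 4, 7], and can disappear in richer models [12], or they rely on adversarial labels [13].

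- For PU classification, one convex program attains error $O(\gamma^{-1}\sqrt d\,(1/\sqrt n+1/\sqrt{n'}))$ from $n$ positive and $n'$ unlabeled samples in dimension $d$. It uses neither the class prior nor the margin.

The mechanism behind the positive results is that the *scale* of the weight vector can encode the unknown rates. For smooth, strictly convex losses, we also show that an exponentially large range of scales is unavoidable. Proofs are given in Appendix A.

## 2 PU classification as classification with unknown noise rates

In this section, we put PU classification and label noise into a common form (cf. [3, 14]) and state the main theorem.

**Classification with noisy labels:** Let $P_1,P_{-1}$ be class-conditional distributions on the unit ball of $\mathbb R^d$, with expectations $\mathbb E_1,\mathbb E_{-1}$. They are *$\gamma$-separable* if some unit vector $w^*$ satisfies $y\,w^*\cdot x\ge\gamma$ almost surely under $P_y$, for both $y$.

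A *scenario* consists of class weights $p_1,p_{-1}>0$ summing to one and noise rates $\rho_1,\rho_{-1}\in[0,1/2)$. An example of class $y$ receives the label $-y$ with probability $\rho_y$. A *loss pair* $\ell_1,\ell_{-1}:\mathbb R\to\mathbb R$ charges $\ell_y(z)$ for the score $z$ when the observed label is $y$. The resulting objective is

$$
J(g)=\sum_{y}p_y\,\mathbb E_y\big[(1-\rho_y)\ell_y(g(x))+\rho_y\ell_{-y}(g(x))\big]. \tag{1}
$$

The errors on clean data are $R_y(g)=P_y(yg(x)\le0)$ and $R(g)=\sum_yp_yR_y(g)$.

**PU classification:** The unlabeled data follow $P_X=\pi P_1+(1-\pi)P_{-1}$, where $\pi\in(0,1)$ is unknown. Consider

$$
J(g)=\tfrac23\,\mathbb E_1[\ell_1(g(x))]+\tfrac13\,\mathbb E_X[\ell_{-1}(g(x))]. \tag{2}
$$

Any other fixed costs can be absorbed into the losses. This is (1) with

$$
p_1=\frac{2+\pi}{3},\qquad \rho_1=\frac{\pi}{2+\pi},\qquad \rho_{-1}=0 .
$$

The misclassification rate of interest is $R_{\rm PU}=\pi R_1+(1-\pi)R_{-1}$.

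**Models:** A *model* $V$ is a finite-dimensional vector space of bounded measurable functions on the ball that contains the linear functions. We identify $w$ with the function $x\mapsto w\cdot x$. A loss pair *attains error $\varepsilon$ in $V$* if $\limsup_jR(g_j)\le\varepsilon$ for every sequence $g_j\in V$ with $J(g_j)\to\inf_VJ$. This includes exact minimizers, and also makes sense when none exists.

The ramp loss $\ell_{\rm R}(z)=\frac12\max(0,\min(2,1-z))$ attains error zero in the linear model on every $\gamma$-separable problem and in every scenario [1, 6]. Indeed, for $\ell_y(z)=\ell_{\rm R}(yz)$ the objective is a constant plus $\sum_yp_y(1-2\rho_y)\mathbb E_y[\ell_{\rm R}(yg(x))]$, and this sum vanishes at $w^*/\gamma$. We ask when convex losses can match this.

**Ordered families:** Two scenarios *cross* if

$$
(\rho_1-\rho_1')(\rho_{-1}-\rho_{-1}')<0 .
$$

A family of scenarios is *ordered* if no two of its members cross.

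**Theorem 1.** *Let $\mathcal S$ be a family of scenarios whose noise rates are bounded away from $1/2$. The following are equivalent.*

1. *$\mathcal S$ is ordered.*
2. *For all $\gamma,\varepsilon>0$, some convex loss pair attains error $\varepsilon$ in the linear model, for every scenario in $\mathcal S$ and every $\gamma$-separable problem in any dimension.*
3. *For each fixed $\varepsilon>0$ and all $\gamma,d$, some convex loss pair and some model of dimension polynomial in $d$ and $1/\gamma$ attain error $\varepsilon$, for every scenario in $\mathcal S$ and every $\gamma$-separable problem in $\mathbb R^d$.*

PU classification with an unknown prior is ordered, since $\rho_{-1}=0$. So is symmetric noise, where $\rho_1=\rho_{-1}$.

Suppose instead that a small fraction $\xi$ of the positive sample is actually negative [15]. The odds $r_y=\rho_y/(1-\rho_y)$ for (2) become

$$
r_1=\frac{\pi}{2(1-\xi)},\qquad r_{-1}=\frac{2\xi}{1-\pi}.
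$$

If only one of $\pi$ and $\xi$ is unknown, the family is ordered. If both are unknown, it is not: $(\pi,0)$ crosses $(\pi',\xi)$ whenever $\xi>0$ and $\pi'<(1-\xi)\pi$. Thus an unknown prior alone does not call for a non-convex loss, but an unknown prior together with doubt about the positive sample does.

## 3 Sufficiency of convex loss functions for ordered families

In this section, we construct convex losses that adapt to the unknown rates.

**Construction:** Fix $\alpha>0$ and define the slowly decreasing function

$$
s(z)=\begin{cases}1&z\le0,\\ \max\big(0,\,1-\alpha\ln(1+z)\big)&z>0.\end{cases}
$$

Index each scenario by its mean odds $\sigma=(r_1+r_{-1})/2\in[0,1)$. In an ordered family, both odds are non-decreasing functions of $\sigma$. They sum to $2\sigma$, so each is $2$-Lipschitz. Add the endpoints $(0,0)$ and $(1,1)$, extend by continuity, and interpolate linearly across gaps. This gives non-decreasing $2$-Lipschitz functions $\psi_y:[0,1]\to[0,1]$ with

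$$
\psi_y(0)=0,\qquad \psi_y(1)=1,\qquad \psi_y(\sigma)=r_y\ \text{ in every scenario of the family}.
$$

For any such functions, define

$$
\ell_y(z)=\int_{yz}^{\infty}\psi_y(s(t))\,\mathrm dt. \tag{3}
$$

These losses are non-negative, convex, monotone, $1$-Lipschitz and continuously differentiable.

**Why the losses adapt:** An example of class $y$ with margin $z=yg(x)>0$ contributes to (1) a term with slope $(1-\rho_y)\big(r_y-\psi_y(s(z))\big)$. For the hinge loss, it is the slope on correctly classified examples that moves the boundary, through the superfluous penalty of [1]. For (3), the slope vanishes for *both* classes at

$$
M=e^{(1-\sigma)/\alpha}-1, \tag{4}
$$

and it is $O(\alpha)$ for margins within a constant factor of $M$. At this scale, the loss resembles a leaky ReLU loss [4, 5] tuned to the true rates. Minimizing over the length of $w$ therefore tunes the loss.

Let $H_y(v)=\mathbb E_y[\max(0,1-y\,v\cdot x)]$ be the hinge risk of class $y$ on clean data.

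**Theorem 2.** *Let $\mathcal S$ be ordered and use the losses (3). For every scenario in $\mathcal S$, all distributions $P_1,P_{-1}$, and every minimizing sequence $w_j$ of $J$ in the linear model,*

$$
\limsup_{j}\ \sum_yp_y(1-2\rho_y)R_y(w_j)\ \le\ \inf_{v\in\mathbb R^d}\Big\{\sum_yp_y(1-\rho_y)H_y(v)+\alpha\|v\|\Big\}.
$$

*For a $\gamma$-separable problem, the right-hand side is at most $\alpha/\gamma$.*

**PU classification:** Here we may take

$$
\psi_1(\sigma)=\min(2\sigma,1),\qquad \psi_{-1}(\sigma)=\max(2\sigma-1,0). \tag{5}
$$

On $\gamma$-separable problems, Theorem 2 gives $R_{\rm PU}\le3\alpha/\gamma$ simultaneously for all class priors.

**Symmetric label noise:** Here $\psi_y(\sigma)=\sigma$, and (3) is the single margin loss $\phi(z)=\int_z^\infty s(t)\,\mathrm dt$. It is a convex potential in the sense of [7]. At every noise rate $\rho<1/2$, its minimizers have error at most $\alpha/((1-2\rho)\gamma)$.

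This is consistent with [7], where the margin of the counterexample is chosen after the potential. Theorem 2 shows that this order of quantifiers cannot be reversed.

## 4 Necessity of non-convex loss functions for crossing scenarios

In this section, we show that two crossing scenarios defeat every convex loss pair, even in very large models.

**Notation:** Let $L_q=q\ell_1+(1-q)\ell_{-1}$. In (1), negative examples incur $L_{q^-}$ and positive examples incur $L_{q^+}$, where $q^-=\rho_{-1}$ and $q^+=1-\rho_1$. For two crossing scenarios, the pairs $(q^-,q^+)$ have the form

$$
(q_1,q_3)\quad\text{and}\quad(q_2,q_4),\qquad q_1<q_2<\tfrac12<q_3<q_4 .
$$

Let $\delta=\min_i(q_{i+1}-q_i)$, and let $p_{\min}$ be the smallest class weight in the two scenarios.

Call $g$ *$\varepsilon$-inverted* if there are sets $E_y$ with $P_y(E_y)\ge1-\varepsilon$ and $\sup_{E_1}g\le\inf_{E_{-1}}g$. Whatever threshold is applied to such a function, at least a $1-\varepsilon$ fraction of one class is misclassified. Thus it is essentially no better than a constant classifier.

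**Theorem 3.** *There are absolute constants $c,\gamma_0>0$ with the following property. Take two crossing scenarios and $\varepsilon\in(0,1/2)$, and put $\kappa=\delta\varepsilon p_{\min}/12$. Let $V$ be a model on $\mathbb R^d$, and suppose that*

$$
\gamma\le\gamma_0,\qquad d\ge\frac{20}{\gamma\kappa^2},\qquad \ln\dim V\le\frac{c\sqrt{\kappa/\gamma}}{\ln(1/\gamma)}. \tag{6}
$$

*Then, for every convex loss pair, there is a finitely supported $\gamma$-separable problem on which, in one of the two scenarios, $J$ has a minimizing sequence in $V$ consisting of $\varepsilon$-inverted functions. If the losses are strictly convex, every minimizer on this problem is $\varepsilon$-inverted.*

The losses and the model may depend on $\gamma$, $d$ and both scenarios. No smoothness, monotonicity or norm bound is assumed.

**Idea of the proof:** We show that any model satisfying (6) has a finite set of points on which it obeys exactly one linear relation. The relation says that a small gap between the classes requires much larger scores on some positive points. Its existence follows from the sign-rank bound of Razborov and Sherstov [16].

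On this set we place groups of examples that pull against each other, in the spirit of [7]. To succeed in the first scenario, $L_{q_3}$ must then be nearly flat on a longer interval than $L_{q_2}$. The second scenario requires the opposite.

**Optimality of the exponent:** One-sided polynomial approximation, as used in [17], gives a matching upper bound.

**Theorem 4.** *Fix two crossing scenarios and $\varepsilon>0$. Some convex loss pair attains error $\varepsilon$ in both scenarios, on all $\gamma$-separable problems, in the model of polynomials of degree $O(\gamma^{-1/2})$. This model has dimension $\exp(O(\gamma^{-1/2}\ln(d+1)))$.*

For two crossing scenarios and $d$ a large multiple of $1/\gamma$, the model dimension that convex losses need for small error is therefore $\exp(\widetilde\Theta(\gamma^{-1/2}))$.

**Necessity of large scores:** The same argument explains the exponential scale in (4). Call a loss pair *regular* if both losses are differentiable and strictly convex, and $L_q$ has a minimizer $Z(q)$ for every $q\in(0,1)$. The logistic, exponential and squared losses are regular under any positive costs.

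**Theorem 5.** *Let $\gamma\le\gamma_0$ and $d\ge20\gamma^{-3}$. Let $V$ be a model of dimension $D$, and let the loss pair be regular. Suppose that, for every $\pi\in[2/5,2/3]$ and every $\gamma$-separable problem, (2) has a minimizer in $V$ with $R_{\rm PU}<1/4$. Then, for an absolute constant $c'>0$,*

$$
\frac{Z(5/6)-Z(1/2)}{Z(3/4)-Z(1/2)}\ \ge\ \frac12\exp\Big(\frac{c'}{\gamma\,\ln^2(1/\gamma)\,\ln^2D}\Big).
$$

Thus, in a model of dimension polynomial in $1/\gamma$, the optimal scores must span a factor $\exp(\widetilde\Omega(1/\gamma))$. Up to logarithms in the exponent, this is the range used by (3) when $\alpha$ is proportional to $\gamma$. For any *fixed* regular loss pair, the left-hand side is a constant, so the model must have dimension $\exp(\widetilde\Omega(\gamma^{-1/2}))$.

## 5 Generalization error bounds without the class prior

In this section, we return to PU classification with independent samples $x_1,\dots,x_n\sim P_1$ and $x'_1,\dots,x'_{n'}\sim P_X$.

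Norm-based bounds are of no use here, because the weight vector is exponentially long. Instead we control the gradient of the objective, and use a regularizer that grows only linearly. With the losses given by (3) and (5), let $\widehat w$ be any minimizer of the convex function

$$
\frac{2}{3n}\sum_{i=1}^n\ell_1(w\cdot x_i)+\frac1{3n'}\sum_{j=1}^{n'}\ell_{-1}(w\cdot x'_j)+\lambda\|w\|. \tag{7}
$$

**Theorem 6.** *There is an absolute constant $C$ with the following property. For $0<\beta<1$, set*

$$
\alpha=\lambda=C\sqrt{d+\ln(1/\beta)}\,\Big(\frac1{\sqrt n}+\frac1{\sqrt{n'}}\Big).
$$

*For every class prior and all $P_1,P_{-1}$, with probability at least $1-\beta$,*

$$
R_{\rm PU}(\widehat w)\le\inf_{v\in\mathbb R^d}\big\{2H_1(v)+(1-\pi)H_{-1}(v)+9\lambda\|v\|\big\}.
$$

*In particular, $R_{\rm PU}(\widehat w)\le9\lambda/\gamma$ for $\gamma$-separable problems.*

The order $1/\sqrt n+1/\sqrt{n'}$ is the one obtained in [1] with the class prior given. The program (7) needs only the data and the confidence level.

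## 6 Conclusion

We showed that a non-convex loss is necessary exactly when two of the possible noise scenarios cross. PU classification with an unknown class prior lies on the convex side of this dichotomy. It moves to the other side when the purity of the positive sample is also unknown, and then only an exponentially large model can rescue a convex loss.

The results describe minimizers. We do not claim that gradient descent reaches the scale (4) quickly, and Theorem 6 depends on the dimension. The lower bounds concern unregularized loss minimization in a model fixed in advance. They do not apply to procedures that search over the noise rates or build features from the data.

# A Proofs of Theorems

## A.1 Bounding the error by a directional derivative

Testing a gradient against a separating direction is a standard perceptron-style argument; see [5] for its use under noise. Here we combine it with a test in the radial direction, at the scale (4).

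**Lemma 7.** *Use the losses (3) in any scenario of the ordered family. For all $w,v\in\mathbb R^d$,*

$$
\sum_yp_y(1-2\rho_y)R_y(w)\le\sum_yp_y(1-\rho_y)H_y(v)+\alpha\|v\|+\nabla J(w)\cdot\Big(\frac{\|v\|}{M}w-v\Big).
$$

*Proof.* We have $\nabla J(w)=\sum_yp_y\mathbb E_y[f_y(y\,w\cdot x)\,yx]$, where

$$
f_y(z)=-(1-\rho_y)\psi_y(s(z))+\rho_y\psi_{-y}(s(-z)).
$$

Fix $y$ and write $f=f_y=f^+-f^-$ for its positive and negative parts. Everywhere $f^-\le1-\rho_y$, and for $z\le0$ we have $f(z)\le-(1-2\rho_y)$. Since $s(M)=\sigma$, for $z\ge0$ we have

$$
f(z)=(1-\rho_y)\big(\psi_y(s(M))-\psi_y(s(z))\big).
$$

We claim that

$$
zf(z)/M\ge f^+(z)-\alpha\qquad\text{for all }z. \tag{8}
$$

If $z\le0$, the left-hand side is non-negative and $f^+(z)=0$. If $z\ge M$, then $f(z)\ge0$ and $z/M\ge1$. If $0<z<M$, then $f(z)\le0$ and

$$
-\frac zMf(z)\le2\alpha\,\frac zM\ln\frac{1+M}{1+z}\le2\alpha\,\frac zM\ln\frac Mz\le\frac{2\alpha}e\le\alpha .
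$$

This proves (8).

Now let $z=y\,w\cdot x$ and $z^*=y\,v\cdot x$, so that $z^*\le\|v\|$. By (8),

$$
\begin{aligned}
f(z)\big(\|v\|z/M-z^*\big)
&\ge f^+(z)\,(\|v\|-z^*)+f^-(z)\,z^*-\alpha\|v\|\\
&\ge f^-(z)-f^-(z)\max(0,1-z^*)-\alpha\|v\|\\
&\ge(1-2\rho_y)\mathbf 1\{z\le0\}-(1-\rho_y)\max(0,1-z^*)-\alpha\|v\|.
\end{aligned}
$$

Taking expectations and summing with weights $p_y$ completes the proof. $\square$

## A.2 Proof of Theorem 2

By Lemma 7, it suffices to show that $\nabla J(w_j)\to0$ and $\limsup_j\nabla J(w_j)\cdot w_j\le0$.

Each $f_y$ is $2\alpha$-Lipschitz, and hence so is $\nabla J$. Since $J\ge0$, its infimum is finite, and

$$
\|\nabla J(w_j)\|^2\le4\alpha\,(J(w_j)-\inf J)\to0 .
$$

Next, $f_y$ is constant on each of $(-\infty,-e^{1/\alpha}]$ and $[e^{1/\alpha},\infty)$. On $t\in[1/2,1]$, the map $t\mapsto zf_y(tz)$ is therefore constant if $|z|>2e^{1/\alpha}$. For every $z$, it is Lipschitz with constant $\Lambda=8\alpha e^{2/\alpha}$. Consequently, for $0<\eta\le1/2$,

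$$
\inf J\le J((1-\eta)w_j)\le J(w_j)-\eta\,\nabla J(w_j)\cdot w_j+\Lambda\eta^2/2 .
$$

Thus $\limsup_j\nabla J(w_j)\cdot w_j\le\Lambda\eta/2$, and we let $\eta\to0$.

In the separable case, take $v=w^*/\gamma$, for which both hinge risks vanish. $\square$

## A.3 A single linear relation in every small model

We use two published results.

**Sign-rank** ([16], Theorem 1.1). *There is $c_0>0$ such that the following holds for all large $m$. Index the rows and columns of a real matrix by $(a_1,\dots,a_m)$ and $(b_1,\dots,b_m)$, where $a_i,b_i\in\{0,1\}^{m^2}$. Suppose that an entry is positive when $a_i\cdot b_i\ge1$ for all $i$, and negative otherwise. Then the rank is at least $2^{c_0m}$.*

**Elementary vectors** ([19]). *Call a non-zero vector of a subspace of $\mathbb R^N$ elementary if its support is minimal under inclusion. Every vector $u$ of the subspace is a sum of elementary vectors whose non-zero entries have the same signs as the corresponding entries of $u$.*

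For weights $c_x$, write $c(S)=\sum_{x\in S}c_x$.

**Lemma 8.** *There are absolute constants $c\in(0,1]$ and $\gamma_0\in(0,1/4]$ with the following property. If $0<\kappa\le1/6$ and (6) holds, then there are disjoint, non-empty, finite subsets $S_-,S_+,S_f$ of the ball and weights $c_x\in(0,\kappa]$ such that:*

*(a) Some unit vector $w^*$ has $w^*\cdot x\le-\gamma$ on $S_-$ and $w^*\cdot x\ge\gamma$ on $S_+\cup S_f$.*

*(b) $c(S_-)=1$, $c(S_f)\le\kappa$, and $c(S_+)=1+c(S_f)$.*

*(c) A function $g$ on $S_-\cup S_+\cup S_f$ is the restriction of a member of $V$ if and only if*

$$
\sum_{x\in S_-}c_xg(x)=\sum_{x\in S_+}c_xg(x)-\sum_{x\in S_f}c_xg(x). \tag{9}
$$

*Proof.* **Step 1: the points.** Let $m=\lfloor(4\gamma)^{-1/2}\rfloor$ and $k=m^2$. Choose unit vectors $u_a$, for $a\in\{0,1\}^k$, with $|u_a\cdot u_{a'}|\le\kappa/4$ whenever $a\ne a'$. By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $\lceil64k/\kappa^2\rceil$ fail this condition with probability at most $4^ke^{-2k}<1$. Put

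$$
x_a=(1,\ a/m,\ u_a)/\sqrt3,
$$

padded with zeros. By (6), these points fit in the unit ball of $\mathbb R^d$. The restriction of $V$ to them contains the constants, because their first coordinate is constant.

For $b\in\{0,1\}^k$, let

$$
\Omega_b^-=\{x_a:a\cdot b=0\},\qquad \Omega_b^+=\{x_a:a\cdot b\ge1\}.
$$

The vector $(-1/2,\,mb,\,0)$ has inner product $(a\cdot b-1/2)/\sqrt3$ with $x_a$, and its norm is at most $\sqrt{m^4+1/4}$. It therefore separates these two sets with margin at least $1/(4m^2)\ge\gamma$.

**Step 2: a relation exists.** Let $\mathrm{ev}_x\in V^*$ denote evaluation at $x$. We claim that, for some $b\neq0$, the compact convex sets

$$
\operatorname{conv}\{\mathrm{ev}_x:x\in\Omega_b^-\}\quad\text{and}\quad(1+2\kappa)\operatorname{conv}\{\pm\mathrm{ev}_x:x\in\Omega_b^+\} \tag{10}
$$

intersect.

Suppose not. Strict separation and rescaling give, for every $b\ne 0$, a function $g_b\in V$ with

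$$
|g_b|\le1\ \text{ on }\Omega_b^+,\qquad g_b\ge1+2\kappa\ \text{ on }\Omega_b^- .
$$

For $b=0$, a constant has these properties. We amplify these one-sided approximations and add them, a standard device for polynomials (cf. [17, 18]).

The Chebyshev polynomial $T_r$ satisfies $|T_r|\le1$ on $[-1,1]$, and

$$
T_r(t)\ge\tfrac12(1+2\sqrt\kappa)^r\qquad\text{for }t\ge1+2\kappa. \tag{11}
$$

Choose $r=O(\kappa^{-1/2}\ln m)$ so that the right-hand side is at least $2m+1$. Consider the matrix with entries

$$
m+1-\sum_{i=1}^mT_r\big(g_{b_i}(x_{a_i})\big).
$$

An entry is at least $1$ if $a_i\cdot b_i\ge1$ for all $i$, and at most $-1$ otherwise.

On the points $x_a$, all the functions $T_r(g_b)$ lie in the span of the $r$-fold products of a basis of $V$. The rank is therefore at most $1+m(\dim V)^r$. The sign-rank bound gives $1+m(\dim V)^r\ge2^{c_0m}$. Hence $\ln\dim V=\Omega(m\sqrt\kappa/\ln m)$, which contradicts (6) if $c$ and $\gamma_0$ are small enough.

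**Step 3: a minimal relation.** Fix $b$ for which the sets (10) intersect. Call a vector $\nu$, indexed by the points $x_a$, a *relation* if $\sum_x\nu_xg(x)=0$ for all $g\in V$. The entries of every relation sum to zero.

The intersection gives a relation that is non-negative on $\Omega_b^-$, has total $1$ there, and has absolute total at most $1+2\kappa$ on $\Omega_b^+$. Its entries on $\Omega_b^+$ sum to $-1$, so

$$
\sum_{x\in\Omega_b^+}\max(\nu_x,0)\le\kappa\sum_{x\in\Omega_b^-}\nu_x . \tag{12}
$$

Decompose $\nu$ into elementary relations with the same signs. Both sides of (12) are additive over this decomposition. Some elementary relation therefore satisfies (12) and has a positive total on $\Omega_b^-$. Replace $\nu$ by it, scaled so that this total is $1$.

Let $S_-$ be the support of $\nu$ in $\Omega_b^-$. Let $S_+$ and $S_f$ be the points of $\Omega_b^+$ where $\nu$ is negative and positive, respectively. Put $c_x=|\nu_x|$. Then (a) and (b) hold.

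By minimality, every relation supported on these points is a multiple of $\nu$. The restriction of $V$ to them is thus exactly the hyperplane (9), which proves (c). The set $S_f$ is non-empty, since otherwise the linear function in (a) would violate (9).

Finally, apply the relation to the linear function that takes the value $u_a\cdot u_{a'}$ at $x_{a'}$. This gives

$$
|\nu_{x_a}|\le\tfrac\kappa4\|\nu\|_1\le\tfrac\kappa4(2+2\kappa)\le\kappa. \qquad\square
$$

## A.4 A doubling inequality

For a regular pair, let $z_0=Z(1/2)$, so that $\ell_1'(z_0)=-\ell_{-1}'(z_0)$. Call the pair *oriented* if $\ell_1'(z_0)<0$.

A pair that is not oriented fails on the *two-point problem*, in which $P_1$ and $P_{-1}$ are point masses at the basis vectors $e_1$ and $e_2$. This problem has margin $1/\sqrt2$, and $V$ realizes all pairs of scores on it. Since $L_q'(z_0)=(2q-1)\ell_1'(z_0)$, every minimizer has $g(e_1)\le z_0\le g(e_2)$ and is inverted.

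For an oriented pair, $Z$ is strictly increasing. To see this, note that at $Z(q)$ the derivatives $\ell_1'$ and $\ell'_{-1}$ have opposite signs or both vanish. The case $\ell_{-1}'\le0\le\ell_1'$ would force both $Z(q)<z_0$ and $Z(q)>z_0$. Hence $\ell_1'<0<\ell_{-1}'$ at $Z(q)$, and so $L_{q'}'(Z(q))<0$ whenever $q'>q$.

**Lemma 9.** *Fix a scenario, $\varepsilon\in(0,1/2)$, and $h>0$ with $2h\le q^+-q^-$ and $q^++h<1$. Suppose that (6) holds for some $0<\kappa\le h\varepsilon\min(p_1,p_{-1})/6$. Then there is a finitely supported $\gamma$-separable problem, independent of the losses, with the following property. If a regular oriented pair has a minimizer in $V$ that is not $\varepsilon$-inverted, then*

$$
Z(q^++h)-Z(q^+-h)\ >\ Z(q^+-h)-Z(q^-+h). \tag{13}
$$

*Proof.* **Step 1: the problem.** Take the sets of Lemma 8. Since every $c_x$ is at most $\kappa$, we can choose $G_1\subset S_-$ and $G_4\subset S_+$ with total weights in $[2\kappa,3\kappa]$. Form five groups:

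| Group | Class | Probability within its class |
|---|---|---|
| $G_1$ | $-1$ | $\varepsilon$ |
| $G_2=S_-\setminus G_1$ | $-1$ | $1-\varepsilon$ |
| $G_3=S_+\setminus G_4$ | $+1$ | $1-\varepsilon$ |
| $G_4$ | $+1$ | $\varepsilon/2$ |
| $G_5=S_f$ | $+1$ | $\varepsilon/2$ |

Within each group, distribute the probability in proportion to $c_x$. Write $\theta_i=c(G_i)$, so that $\theta_1+\theta_2=1=\theta_3+\theta_4-\theta_5$.

**Step 2: the minimizer.** Let $A=L_{q^+}$ and $B=L_{q^-}$. By Lemma 8(c), minimizing over $V$ means minimizing subject to the single constraint (9). Let $\mu$ be its Lagrange multiplier.

The optimality conditions make the derivative of the loss constant on each group. By strict convexity, the minimizer takes one value $t_i$ on $G_i$. These values satisfy

$$
B'(t_1)=\frac{\mu\theta_1}{p_{-1}\varepsilon},\qquad B'(t_2)=\frac{\mu\theta_2}{p_{-1}(1-\varepsilon)},
$$

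$$
A'(t_3)=-\frac{\mu\theta_3}{p_1(1-\varepsilon)},\qquad A'(t_4)=-\frac{2\mu\theta_4}{p_1\varepsilon},\qquad A'(t_5)=\frac{2\mu\theta_5}{p_1\varepsilon},
$$

and

$$
\theta_1t_1+\theta_2t_2=\theta_3t_3+\theta_4t_4-\theta_5t_5. \tag{14}
$$

We have $\mu>0$. Indeed, orientation gives $A'(z_0)<0<B'(z_0)$. If $\mu\le0$, then $t_1,t_2<z_0<\min(t_3,t_4)$ and $t_5\le\min(t_3,t_4)$. The left-hand side of (14) would then be below $z_0$ and the right-hand side above it.

Since $\theta_1,\theta_4,\theta_5\le3\kappa$ and $\theta_2,\theta_3\ge1-\varepsilon$, it follows that

$$
0<B'(t_1)\le h\mu,\quad B'(t_2)\ge\mu,\quad A'(t_3)\le-\mu,\quad -h\mu\le A'(t_4)<0<A'(t_5)\le h\mu .
$$

The minimizer is not $\varepsilon$-inverted, so $t_2<t_3$. Since $h<1$, we obtain

$$
t_1<t_2<t_3<t_4<t_5 .
$$

In particular, $A'(t_1)\le-\mu$ and $B'(t_4),B'(t_5)\ge\mu$.

**Step 3: locating the scores.** For every $q$,

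$$
(q^+-q^-)L_q'=(q-q^-)A'+(q^+-q)B' .
$$

The bounds of Step 2 give

$$
L'_{q^-+h}(t_1)\le0,\qquad L'_{q^+-h}(t_4)\ge0,\qquad L'_{q^++h}(t_5)\le0 .
$$

Equivalently, $t_1\le Z(q^-+h)$, $t_4\ge Z(q^+-h)$ and $t_5\le Z(q^++h)$.

If (13) fails, then $t_5-t_4\le t_4-t_1$, and so

$$
t_5-t_3\le2(t_4-t_3)+(t_3-t_2)+(t_2-t_1).
$$

Rearranging (14) and using $\theta_1,\theta_4\ge2\kappa\ge2\theta_5$, we find

$$
t_3-t_2=\theta_5(t_5-t_3)-\theta_4(t_4-t_3)-\theta_1(t_2-t_1)\le\theta_5\,(t_3-t_2).
$$

This is impossible, because $t_3>t_2$ and $\theta_5<1$. $\square$

## A.5 Proof of Theorem 3

Put $h=\delta/2$. Consider three problems, none of which depends on the losses:

1. The two-point problem, in the first scenario.
2. The problem of Lemma 9 for the scenario $(q_1,q_3)$.
3. The problem of Lemma 9 for the scenario $(q_2,q_4)$, with the roles of the classes exchanged.

The exchange negates the scores. It replaces $\ell_y(z)$ by $\ell_{-y}(-z)$, and $Z(q)$ by $-Z(1-q)$. It preserves regularity, orientation and inversion.

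**Regular coercive losses.** Suppose that the pair is regular and both losses tend to $+\infty$ as $|z|\to\infty$. Then all three problems have minimizers. If the pair is not oriented, the minimizer of the first is inverted.

If it is oriented, let $W_i=Z(q_i+h)-Z(q_i-h)$ for $i=2,3$. If the minimizers of the second and third problems were both not $\varepsilon$-inverted, Lemma 9 would give

$$
W_3>Z(q_3-h)-Z(q_1+h)\ge W_2,\qquad W_2>Z(q_4-h)-Z(q_2+h)\ge W_3 .
$$

This is a contradiction. Thus one of the three problems has an $\varepsilon$-inverted minimizer.

**General convex losses.** Define

$$
\ell_y^{(j)}(z)=\frac j2\int_{-1/j}^{1/j}\ell_y(z+t)\,\mathrm dt+\frac{z^2}{j}.
$$

These pairs are regular and coercive. They converge pointwise to $\ell_y$, and they dominate $\ell_y$ by Jensen's inequality.

Along a subsequence, the same one of the three problems has an $\varepsilon$-inverted minimizer $g_j$ of the corresponding objective $J^{(j)}$. Its support is finite, so for every $g\in V$,

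$$
J(g_j)\le J^{(j)}(g_j)\le J^{(j)}(g)\to J(g).
$$

Hence $g_j$ is a minimizing sequence for $J$.

Finally, suppose that the losses are strictly convex and a minimizer exists. Its values on the finite support are unique, and every minimizing sequence converges to them. On a finite support, being $\varepsilon$-inverted is preserved under limits. $\square$

## A.6 Proof of Theorem 1

If $\mathcal S$ is ordered and all its rates are at most $\bar\rho<1/2$, Theorem 2 with $\alpha=(1-2\bar\rho)\gamma\varepsilon$ gives statement 2. Statement 2 implies statement 3.

Suppose that two members of $\mathcal S$ cross. Apply Theorem 3 with $\varepsilon=1/4$ and $d=\lceil20/(\gamma\kappa^2)\rceil$. A model of polynomial dimension has $\ln\dim V=O(\ln(1/\gamma))$, so it satisfies (6) for small $\gamma$. No convex pair then attains error below $3p_{\min}/4$, and statement 3 fails. $\square$

## A.7 Proof of Theorem 4

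Let $\Psi$ be a convex piecewise linear function with slope $q_1$ on $(-\infty,-1)$, slope $1/2$ on $(-1,1)$, and slope $q_4$ on $(1,\infty)$. Put $\ell_{-1}=\Psi$ and $\ell_1(z)=\Psi(z)-z$. Then $L_q(z)=\Psi(z)-qz$, which is $1$-Lipschitz.

Consider the scenario $(q_1,q_3)$. The loss $L_{q_1}$ is minimal on $(-\infty,-1]$, and $L_{q_3}$ is minimal at $1$. Let $J_0=p_{-1}\min L_{q_1}+p_1\min L_{q_3}$ and $\zeta=\min(1/2-q_2,\ q_3-1/2)$. Every misclassified example pays at least $\zeta$ above its minimum, so

$$
J(g)\ge J_0+\zeta R(g)\qquad\text{for all }g .
$$

Let $\tau=\zeta\varepsilon$ and define

$$
g^*(x)=1-\tau\,T_r(1+\gamma-w^*\cdot x)^2 .
$$

On the positive class, $g^*\in[1-\tau,1]$. On the negative class, the argument of $T_r$ is at least $1+2\gamma$. By (11) with $\gamma$ in place of $\kappa$, some $r=O(\gamma^{-1/2}\ln(2/\tau))$ ensures $g^*\le-1$ there.

Thus $\inf J\le J_0+\tau$ over polynomials of degree at most $2r$, and every minimizing sequence has $\limsup R\le\varepsilon$. The other scenario follows by exchanging the classes. The dimension of the model is at most $(d+1)^{2r}$. $\square$

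## A.8 Proof of Theorem 5

The two-point problem shows that the pair is oriented. Put

$$
\kappa=\gamma\,\big(\ln(1/\gamma)\ln D/c\big)^2,\qquad h=216\kappa,\qquad\varepsilon=1/4 .
$$

Then $\kappa\ge\gamma$, and (6) holds. Let $G(q)=Z(q)-Z(1/2)$. It suffices to show that

$$
G(5/6)\ge2^{\lfloor1/(24h)\rfloor}G(3/4).
$$

For $h>1/24$ this follows from monotonicity, so assume $h\le1/24$.

As $\pi$ ranges over $[2/5,2/3]$, the value $q^+=2/(2+\pi)$ ranges over $[3/4,5/6]$. Throughout this range, $q^-=0$ and $\min(p_1,p_{-1})\ge1/9$, so Lemma 9 applies. A $\frac14$-inverted function has $R_{\rm PU}\ge\frac34\min(\pi,1-\pi)\ge\frac14$, so the assumed minimizer is not inverted.

Since $Z(h)\le Z(1/2)$, inequality (13) gives

$$
G(q+h)>2\,G(q-h)\qquad\text{for all }q\in[3/4,5/6].
$$

Apply this at $q=3/4+(2i-1)h$ for $i=1,\dots,\lfloor1/(24h)\rfloor$. $\square$

## A.9 Proof of Theorem 6

Let $\widehat J$ denote (7) without the regularizer. A minimizer of (7) exists because $\widehat J\ge0$ and $\lambda>0$.

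Each $\ell_y'$ has constant sign, and $|\ell_y'|$ is monotone with values in $[0,1]$. Therefore

$$
|\ell'_y(w\cdot x)|=\int_0^1\mathbf 1\{|\ell'_y(w\cdot x)|>t\}\,\mathrm dt
$$

is an average of indicators of halfspaces, where we count the empty set and the whole space as halfspaces. For each sample, the deviation of its gradient term from its mean is thus bounded, uniformly in $w$, by the uniform deviation over the class

$$
\{x\mapsto\mathbf 1_K(x)\,u\cdot x\ :\ K\text{ a halfspace},\ \|u\|\le1\}.
$$

This class is bounded by $1$. Halfspaces have VC dimension $d+1$, so its $L_2$ covering numbers at radius $\eta$ are at most $(C_1/\eta)^{C_1d}$ under every distribution ([20], Theorem 2.6.4, together with a net for $u$). The entropy bound ([20], Theorem 2.14.1) and McDiarmid's inequality, applied to both samples, show that for a suitable $C$, with probability at least $1-\beta$,

$$
\sup_w\|\nabla\widehat J(w)-\nabla J(w)\|\le\lambda .
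$$

Optimality of $\widehat w$ gives $\|\nabla\widehat J(\widehat w)\|\le\lambda$ and $\nabla\widehat J(\widehat w)\cdot\widehat w=-\lambda\|\widehat w\|$. On the event above, it follows that

$$
\|\nabla J(\widehat w)\|\le2\lambda,\qquad\nabla J(\widehat w)\cdot\widehat w\le0 .
$$

Insert these bounds into Lemma 7, with the weights of (2), and multiply by $3$. For every $v$,

$$
(2-\pi)R_1(\widehat w)+(1-\pi)R_{-1}(\widehat w)\le2H_1(v)+(1-\pi)H_{-1}(v)+3(\alpha+2\lambda)\|v\| .
$$

Since $2-\pi\ge\pi$ and $\alpha=\lambda$, the first claim follows. The second follows by taking $v=w^*/\gamma$. $\square$
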